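# Integral flow theorems under consistent flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network flows for $k$ demand scenarios that must agree on a given set of fixed arcs, that is, two-stage robust or stochastic flows. The polyhedron of such flows can have fractional vertices. For every $k$, we determine exactly the networks whose polyhedron is integral for all integral balances and capacities.

For two scenarios, there is a single obstruction: a cycle of free arcs crossed by two disjoint paths that contain a fixed arc each. For three scenarios, there are five excluded minors, and a network that is integral for three scenarios is integral for any number. In particular, the Integral Flow Theorem holds for two scenarios on series-parallel digraphs and for arbitrarily many on outerplanar digraphs, whichever arcs are fixed. Integral networks can be recognized in polynomial time. On them, feasibility and expected-cost minimization are solvable in polynomial time.

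## 1 Introduction

Büsing, Koster, and Schmitz [2, 3] introduced *consistent flow constraints* to model transport that is contracted before the demand is known. One flow is chosen per scenario, and all these flows must take the same value on each *fixed* arc. The other arcs are *free*. With the fixed arcs as first-stage variables, this is the scenario formulation of a two-stage network flow problem.

Both papers stress that the Integral Flow Theorem is lost in this model. There are two separate causes. The worst-case objective is not linear, so its optimum need not be a vertex. More seriously, the vertices themselves may be fractional, and even integral feasibility is $\mathcal{NP}$-complete for two scenarios [3, Theorem 1]. In this paper, we determine when the second cause occurs.

Our results cover all digraphs, all sets of fixed arcs, and all numbers of scenarios, with or without capacities. First, integrality holds for two scenarios if and only if the underlying graph has no *cross*. This is a subdivision of $K_4$ in which two opposite paths contain a fixed arc and the other four are free (Theorem 3). Second, integrality holds for three scenarios if and only if five explicit minors are absent, and it then holds for every number of scenarios (Theorem 2). We also describe the structure of these networks. Finally, we derive special cases and polynomial-time algorithms.

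Section 2 reviews related work, and Section 3 sets up the definitions. Section 4 proves a sufficient condition for integrality. Section 5 shows that it is necessary for three scenarios, and Section 6 treats two scenarios. Section 7 collects consequences, and Section 8 concludes.

## 2 Related work

The closest results are those of Büsing et al. [2, 3]. On series-parallel (SP) digraphs, they prove that minimizing the worst-case cost is weakly $\mathcal{NP}$-hard for two scenarios and pseudo-polynomially solvable for a constant number. They give polynomial-time algorithms for particular placements of sources and sinks and for uncapacitated pearl digraphs. Meyers and Schulz [12] prove hardness for equal flow constraints within one scenario. Atamtürk and Zhang [1] study two-stage robust flows with fractional recourse.

In stochastic programming, Kong, Schaefer, and Ahmed [9] ask when the scenario formulation is totally unimodular. They extend this notion to sets of matrices and give sufficient conditions, as do Sun, Shylo, and Schaefer [17] for several stages. Rebennack, Prokopyev, and Singh [14] examine total unimodularity for two-stage minimum cuts. Obstruction theorems also exist for multiflows [4, 5], where the flows share capacities instead of agreeing on arcs. We are not aware of an earlier characterization of the networks with integral two-stage flows.

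Our arguments draw on several known ideas. Granot and Veinott [8] study pairs of arcs whose relative direction is the same in all cycles, and a cross violates a condition of this kind. Lemma 1 adapts the unimodularity criterion of Veinott and Dantzig [19]. The end of Lemma 3 uses Kotzig's Euler tours [10] and alternating orientations of 4-regular graphs as in Manturov [11]. Lemma 5 follows the minimal-minor approach of Fabila-Monroy and Wood [6]. Lemma 7 uses Tutte's method of enlarging a bridge [18].

## 3 Definition & notations

A *pair* $(G,F)$ consists of a loopless digraph $G=(V,A)$, possibly with parallel arcs, and a set $F\subseteq A$ of fixed arcs. The scenarios are $\lambda\in[k]:=\{1,\dots,k\}$. For balances $\boldsymbol b=(b^1,\dots,b^k)$, we consider tuples $\boldsymbol f=(f^1,\dots,f^k)$ with

$$\sum_{a=(v,w)\in A}f^\lambda(a)-\sum_{a=(w,v)\in A}f^\lambda(a)=b^\lambda(v)\qquad(v\in V,\ \lambda\in[k])$$

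and $f^1(a)=\dots=f^k(a)$ for $a\in F$. Using one variable per fixed arc and $k$ variables per free arc, we write this system as $M\boldsymbol f=\boldsymbol b$.

**Definition 1 ($k$-integral).** The pair $(G,F)$ is *$k$-integral* if, for every integral $\boldsymbol b$, all vertices of $\{\boldsymbol f\ge0: M\boldsymbol f=\boldsymbol b\}$ are integral.

An edge set is *even* if all its degrees are even. An orientation of it is *Eulerian* if in-degrees equal out-degrees. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The following are equivalent.*

- (a) *$(G,F)$ is $k$-integral.*
- (b) *For all integral $\boldsymbol b$ and all integral lower and upper bounds on the variables, the polytope of solutions of $M\boldsymbol f=\boldsymbol b$ within these bounds is integral.*
- (c) *Any even edge sets $E_1,\dots,E_k$ of the underlying graph that contain the same fixed edges have Eulerian orientations that agree on the fixed edges.*

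**Lemma 2.** *If $(G,F)$ is not $k$-integral, there are even sets $E_1,\dots,E_k$ with the same fixed arcs, and functions $p^\lambda:V\to\{0,1\}$ with sum $\pi$, such that*

- *$p^\lambda$ is equal on the two ends of every free arc of $E_\lambda$, and*
- *the numbers $\pi(v)-\pi(w)$ for $(v,w)\in E_1\cap F$ are even, and their sum is $2$ modulo $4$.*

By Lemma 1(c), the directions of the arcs are irrelevant. From now on, we work in the underlying graph.

Disjoint means vertex-disjoint. For a path $P$, we write $P^\circ$ for its set of inner vertices and $xPy$ for a subpath. The sets $P(x,y)$, $P[x,y)$, and $P(x,y]$ are the open and half-open vertex intervals of $P$. For a subgraph $K$, a *$K$-path* has two distinct ends in $K$ and no other vertex and no edge in $K$. A subgraph is *free* if all its edges are free. A path is *tied* if it contains a fixed edge.

**Definition 2 (Cross).** A *cross* consists of a free cycle $C$ and two disjoint tied $C$-paths whose ends alternate on $C$.

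**Example 1.** A pair with a cross is not 2-integral. Let the two paths join $s_1$ to $t_1$ and $s_2$ to $t_2$. Their ends divide $C$ into four segments. Complete the paths to a cycle $E_1$ by the segments $s_1s_2$ and $t_1t_2$, and to a cycle $E_2$ by the other two. If the first path is directed from $s_1$ to $t_1$, then $E_1$ and $E_2$ direct the second path in opposite ways. This violates Lemma 1(c).

Deleting an edge or contracting a free edge never creates a cross. Indeed, a cross has maximum degree three, so a contracted free edge can be inserted back into its cycle or into one of its paths.

A *free block* is a block, with at least one edge, of the graph $G-F$. For a free block $B$, every $B$-path is tied. The ends of the $B$-paths are the *attachments* of $B$.

**Definition 3 (Flat).** A set $T\subseteq V(B)$ is *flat in $B$* if $|T|\le3$, or if $B$ has a cycle $C$ through all of $T$ such that no two disjoint paths of $B$ have four ends in $T$ that alternate on $C$. The pair $(G,F)$ is *flat* if it has no cross and the set of attachments of each free block is flat in that block.

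We use the following form of Menger's theorem, due to Perfect [13].

**(P)** If there are $r$ disjoint $X$–$Y$ paths, and $Y'\subseteq Y$ is the set of ends in $Y$ of fewer than $r$ disjoint $X$–$Y$ paths, then there are $r$ disjoint $X$–$Y$ paths whose ends include $Y'$.

## 4 Integrality for flat pairs

In this section, we show that flat pairs are integral for any number of scenarios. The proof turns the parity condition of Lemma 2 into two cycles that cross an odd number of times.

The *pieces* of $(G,F)$ are its free blocks and its single fixed edges. The *incidence graph* is the bipartite graph that joins each vertex of $G$ to the pieces containing it.

Let $S,S'$ be disjoint subsets of even size of a cyclically ordered set. Cut the order anywhere, and let $\operatorname{cr}(S,S')\in\mathbb Z_2$ be the parity of the number of pairs $(s,s')\in S\times S'$ with $s'<s$. This does not depend on the cut, and it is bilinear with respect to symmetric difference. For $|S|=|S'|=2$, it equals $1$ exactly if the two sets alternate.

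Let $\alpha,\beta$ be even subgraphs of the incidence graph that share no vertex of $G$, and let $\alpha_B,\beta_B$ be the sets of neighbors of a piece $B$ in them. Given cyclic orders on the pieces, we set

$$\operatorname{cr}(\alpha,\beta)=\sum_B\operatorname{cr}(\alpha_B,\beta_B).$$

**Lemma 3.** *Let every free block be an edge or a cycle of length at least three, with its natural cyclic order. If the incidence graph has cycles $\alpha,\beta$ that share no vertex of $G$ and satisfy $\operatorname{cr}(\alpha,\beta)=1$, then $(G,F)$ has a cross.*

*Proof.* Take a counterexample with the fewest edges and no isolated vertices. For every such $\alpha,\beta$, the following holds:

$$\text{all pieces and all vertices of }G\text{ lie on }\alpha\cup\beta.\tag{1}$$

Otherwise, we delete an unused piece or, if there is none, contract a free edge at an unused vertex. If a triangle becomes two parallel edges, we delete one of them. This gives a smaller counterexample.

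We claim that if a piece $B$ contains two vertices $v,v'$ of $\alpha$, then $vBv'$ is a subpath of $\alpha$. Suppose not.

- If $B$ lies on $\alpha$, then $\alpha$ has a chord at $B$. The chord splits $\alpha$ into two cycles, each of which misses a neighbor of $B$ on $\alpha$.
- If $B$ does not lie on $\alpha$, it lies on $\beta$, has at least four vertices, and is free. The path $vBv'$ splits $\alpha$ into two cycles. Each misses a vertex of $G$ on $\alpha$, or another piece containing $v$ and $v'$. Such a piece is a fixed edge, because two free blocks share at most one vertex. It is therefore not on $\beta$.

By bilinearity, one of the two cycles can replace $\alpha$, contrary to (1). The claim holds for $\beta$ as well.

Thus each piece has at most two vertices of $\alpha$ and at most two of $\beta$. Call it a *square* if it is a 4-cycle on which these vertices alternate. The number of squares is odd. In every other piece on $\alpha$, the two vertices of $\alpha$ are adjacent, and likewise for $\beta$. Hence the squares cut $\alpha$ and $\beta$ into *segments* that are realized by pairwise disjoint, possibly trivial, paths of $G$.

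The squares and segments form a connected 4-regular multigraph. It has an Euler tour that never continues from a corner of a square to the opposite corner. To obtain one, start with any Euler tour and reverse one of the two closed subtrails at each offending square. This changes no transition elsewhere.

Direct the segments along the tour. Suppose that at every square, opposite corners are both entries or both exits. Then the direction along $\alpha$ changes at each square, so the number of squares is even, a contradiction. Hence some square $C$ has corners $1,2,3,4$ in cyclic order with entries $1,2$ and exits $3,4$.

The transitions at $C$ are $1\to4$ and $2\to3$. As there is a single tour, it runs from $4$ to $2$ and from $3$ to $1$. These two trails use different segments and pass the other squares along disjoint sides. They give two disjoint $C$-paths with alternating ends. Both are tied because $C$ is a free block, so we have a cross. ∎

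**Theorem 1.** *A flat pair is $k$-integral for every $k$.*

*Proof.* By Lemma 1(c), we can treat the blocks of $G$ separately. So assume that any two edges of $G$ lie on a common cycle. The attachments of a free block are then its vertices that belong to another piece. Order them cyclically as in Definition 3, or arbitrarily if there are at most three.

Assume that the pair is not $k$-integral, and take $E_\lambda,p^\lambda,\pi$ from Lemma 2. For a piece $B$, let $T_B$ be the set of vertices of odd degree in $E_\lambda\cap E(B)$. It does not depend on $\lambda$, because $E_\lambda\triangle E_1$ is a union of edge-disjoint free cycles. Every vertex lies in an even number of the sets $T_B$, so these sets consist of attachments.

Let $\sigma_B:V\to\{0,\pm1\}$ alternate in sign along $T_B$ and vanish elsewhere. For a fixed arc in $E_1$, put the sign $+1$ at its tail.

Let $B$ be a free block. The components of $E_\lambda\cap E(B)$ partition $T_B$ into classes of even size. By flatness, no two classes cross in the cyclic order. Hence only whole classes lie between consecutive members of a class, and $\sigma_B$ sums to zero on each class. As $p^\lambda$ is constant on each class, $\sigma_B\cdot p^\lambda=0$. Thus $\sigma_B\cdot\pi=0$.

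By Lemma 2, the numbers $\sigma_B\cdot\pi$ are even for all pieces, and their sum is $2$ modulo $4$. The vector $\sum_B\sigma_B$ is even, so both statements remain true if $\pi$ is replaced by the indicator function of $X=\{v:\pi(v)\text{ odd}\}$. Therefore each $|T_B\cap X|$ is even, and $\sum_B\sigma_B(X)/2$ is odd.

Number $T_B$ cyclically, starting at a vertex with sign $+1$. Let $T_B\cap X$ occupy the positions $i_1<\dots<i_{2r}$, of which $o$ are odd. Then, modulo $2$,

$$\operatorname{cr}(T_B\cap X,\,T_B\setminus X)=\sum_{j=1}^{2r}(i_j-j)\equiv o-r=\sigma_B(X)/2.$$

The incidences $vB$ with $v\in T_B\cap X$ form an even subgraph of the incidence graph, and so do those with $v\in T_B\setminus X$. We have shown that $\operatorname{cr}$ equals $1$ on these two subgraphs. Decomposing both into cycles, we obtain cycles $\alpha,\beta$ with $\operatorname{cr}(\alpha,\beta)=1$.

By deleting and contracting free edges, reduce each free block to a cycle on its attachments in the chosen order, or to an edge if it has two attachments. For four or more attachments, use the cycle of Definition 3. For three, take a cycle through two of them and, if needed, two paths from the third to this cycle that share only their first vertex. Lemma 3 now yields a cross, a contradiction. ∎

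## 5 Integrality for three or more scenarios

In Section 5.1, we find a small configuration in pairs that are not flat. In Section 5.2, we derive the excluded minors from it.

### 5.1 Structure of non-flat blocks

A *theta* $\Theta$ consists of two *poles* $u,v$ and three internally disjoint $u$–$v$ paths $L_1,L_2,L_3$, its *branches*. We order each branch from $u$ to $v$.

**Lemma 4.** *Let $\Theta$ be a free theta. If the ends of two disjoint tied $\Theta$-paths meet all of $L_1^\circ,L_2^\circ,L_3^\circ$, there is a cross.*

*Proof.* After renaming, one path joins $x_1\in L_1^\circ$ to a vertex $d$, and the other joins $x_2\in L_2^\circ$ to $x_3\in L_3^\circ$. If $d\in L_1$, extend the first path along $L_1$ to a $u$–$v$ path. Otherwise, we may assume $d\in L_2(u,x_2)$ by symmetry, and we extend the first path by $x_1L_1v$. In both cases, we obtain a cross on $L_2\cup L_3$. ∎

A *$T$-rooted minor* is a minor in which the vertices of $T$ are kept and remain distinct. The following lemma is proved in Appendix B.

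**Lemma 5.** *Let $B$ be 2-connected and $t\in T\subseteq V(B)$, where $T\setminus\{t\}$ is flat in $B$ and $T$ is not. Then $B$ has one of the following as a $T$-rooted minor:*

- *a theta that contains $T$ and has a vertex of $T$ in the interior of each branch;*
- *a $K_4$ with vertex set $T$.*

**Definition 4 (Frame).** A *frame* is a free theta $\Theta$ with tied $\Theta$-paths $R,Q_2,Q_3$ such that $R$ is disjoint from $Q_2\cup Q_3$, has ends $y<y'$ on $L_1$, and one of the following holds.

- *Type I:* $y,y'\in L_1^\circ$. The paths $Q_2,Q_3$ are disjoint, and $Q_i$ has both ends on $L_i$, at least one of them in $L_i^\circ$.
- *Type II:* There is a vertex $w<y$ on $L_1$ such that $Q_i$ joins $w$ to $L_i^\circ$, and $Q_2,Q_3$ meet only in $w$.

**Lemma 6.** *Let $(G,F)$ have no cross, and let $B$ be a free block whose set $T$ of attachments is not flat. If there are two disjoint $B$-paths, there is a frame.*

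*Proof.* Let $O=G-E(B)$. Delete one edge from each of two disjoint $B$-paths. Extend the four remaining paths and the other vertices of $T$ to disjoint trees $O_t\ni t$, $t\in T$, in $O$ that cover all components of $O$ meeting $T$. These trees contain no further vertex of $B$, as such a vertex would be an attachment.

Call $st$ a *link* if an edge of $O$ joins $O_s$ to $O_t$. Realize each link by a $B$-path through these two trees. Two links are disjoint. Every $t\in T$ lies in a link, since a $B$-path starting at $t$ must leave $O_t$.

List the links, starting with two disjoint ones, and list $T$ in order of first appearance. Let $T'$ be the shortest initial segment that is not flat, and let $t$ be its last vertex. Apply Lemma 5 to $T'$. If $|T'|=4$, the first two links give a cross, directly in the case of $K_4$ and by Lemma 4 otherwise. So $|T'|\ge5$ and the minor is a theta.

Undoing the contractions, we obtain a theta $\Theta\subseteq B$ and disjoint, possibly trivial, paths in $B$ from the vertices of $T'$ to $\Theta$. We call these paths *legs* and their ends on $\Theta$ *feet*. Each $L_i^\circ$ contains a foot.

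Every link within $T'$, extended by two legs, gives a tied $\Theta$-path. Let $\mathcal R$ be the family of these paths. Every foot is an end of one of them, except possibly the foot of $t$.

In this exceptional case, take a link $tt'$, where $t'\notin T'$. By (P), $B$ has two disjoint paths from $\{t,t'\}$ to the union of $\Theta$ and the legs of $T'\setminus\{t\}$, one of which ends at the foot of $t$. Join them by the $B$-path of $tt'$. If the second one ends on a leg, continue along this leg to its foot. Add the resulting tied $\Theta$-path to $\mathcal R$.

The family $\mathcal R$ has three properties.

1. Each $L_i^\circ$ contains an end of a member, and some two members are disjoint.
2. Members without a common end are disjoint.
3. If two members have exactly one common end and also meet elsewhere, their union contains a tied $\Theta$-path between their other ends.

For the third property, note that the common end is the foot of some $s$, and the two members meet only in $O_s$ and the leg of $s$. Starting from its other end, each member uses an edge outside $B$ before it gets there. Hence the path between the other ends contains a $B$-path.

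*Case 1: some member joins the interiors of two branches.* By Lemma 4, a member with an end in the interior of the third branch shares an end with it. After renaming, we have members $Q_2,Q_3$ that join $w\in L_1^\circ$ to $x_2\in L_2^\circ$ and $x_3\in L_3^\circ$.

Consider a member that avoids $w$ and has an end in $L_2^\circ$. By Lemma 4, it meets $Q_3$ and so ends at $x_3$. It then also meets $Q_2$ and so ends at $x_2$. The same holds with the indices exchanged. Thus every member avoiding $w$ joins $x_2$ to $x_3$ or has both ends on $L_1$.

By Lemma 4, an $x_2$–$x_3$ member meets every member that ends at $w$. Since some two members are disjoint, there is a member $R$ that avoids $w$ and has both ends on $L_1$. As $R$ and $Q_2$ do not form a cross on $L_1\cup L_2$, these ends lie on the same side of $w$, say toward $v$. By property 3 and Lemma 4, $Q_2$ and $Q_3$ meet only in $w$. This is a frame of type II.

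*Case 2: every member has both ends on one branch.* For each $i$, choose a member with an end in $L_i^\circ$. Each chosen member contains at most one pole. If all three contain the same pole, some other member avoids this pole by property 1. It has an end in the interior of a branch, and we choose it for that branch instead.

If two chosen members now share a pole, the third is disjoint from both. The first two meet only in that pole by property 3 and Lemma 4. Naming the pole $u$, we have a frame of type II with $w=u$. Otherwise, the three members are disjoint, one of them avoids both poles, and we have a frame of type I. ∎

### 5.2 Excluded minors

A *minor* of a pair is obtained by deleting edges and vertices, contracting free edges, and contracting fixed edges whose ends are not joined by a free path. Loops are discarded.

Minors of $k$-integral pairs are $k$-integral. To see this, use Lemma 1(c). Deletion is immediate. Even sets of $G/e$ become even sets of $G$ once we add $e$ where it is needed. If $e$ is fixed, it lies in a cut consisting of fixed edges only, so it is needed in all scenarios or in none.

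The obstructions are listed below. Here $K_{2,3}$ has the sides $\{u,v\}$ and $\{x_1,x_2,x_3\}$. The fixed edges are added to the free graph, so some of them are parallel to free edges.

| Pair | Free graph | Fixed edges |
|---|---|---|
| $N_1$ | 4-cycle | both diagonals |
| $N_2$ | $K_4$ on $u,x_1,x_2,x_3$ | $ux_1,\ ux_2,\ ux_3$ |
| $N_3$ | $K_{2,3}$ | $ux_1,\ ux_2,\ ux_3$ |
| $N_4$ | $K_{2,3}$ | $x_1v,\ ux_2,\ ux_3$ |
| $N_5$ | $K_{2,3}$ | $x_1v,\ x_1x_2,\ x_1x_3$ |

**Theorem 2.** *The following are equivalent.*

- (a) *$(G,F)$ is $k$-integral for some $k\ge3$.*
- (b) *$(G,F)$ has none of $N_1,\dots,N_5$ as a minor.*
- (c) *$(G,F)$ is flat.*
- (d) *$(G,F)$ is $k$-integral for every $k$.*

*Proof.* Theorem 1 gives (c)⇒(d), and (d)⇒(a) is trivial.

For (a)⇒(b), note that (a) implies 3-integrality, as scenarios can be repeated in Lemma 1(c). So it suffices to show that no $N_i$ is 3-integral. Example 1 covers $N_1$.

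In $N_2,\dots,N_5$, direct the fixed edges as they are written in the table. Any two of them lie on a cycle, otherwise free, that traverses one forward and the other backward. This cycle can be chosen to share exactly one vertex with a second cycle formed by the third fixed edge and free edges. For example, in $N_5$ we use the cycles $x_1x_2ux_3$ and $x_1v$, the cycles $x_1vx_2$ and $x_1x_3u$, and the cycles $x_1vx_3$ and $x_1x_2u$.

The three unions of two cycles are even sets containing all fixed edges. Orientations as in Lemma 1(c) would give the three fixed edges pairwise opposite signs, which is impossible.

For (b)⇒(c), note that a cross yields the minor $N_1$. So assume there is no cross, but the set $T$ of attachments of a free block $B$ is not flat. Contract all free edges outside $B$. This identifies no two vertices of $B$ and preserves $T$.

Suppose there are two disjoint $B$-paths, so that Lemma 6 gives a frame. If it is of type II with $w\ne u$, contract $wL_1y$ and $y'L_1v$ to obtain $N_5$. Otherwise, each branch carries a tied path with both ends on it and one end in its interior. We can contract so that this path joins an inner vertex of the branch to a pole. This gives $N_3$ or $N_4$.

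Suppose there are no two disjoint $B$-paths. Contract the rest of the component of $B$ into $B$, one outside vertex at a time. The fixed edges now form a graph on $T$ with no isolated vertex and no two disjoint edges. As $|T|\ge4$, this graph is a star, with center $w$ say.

List $T$ starting with $w$, and apply Lemma 5 to the shortest initial segment $T'$ that is not flat. A $K_4$ gives $N_2$, and a theta with pole $w$ gives $N_3$. Otherwise, let $w=x_1\in L_1^\circ$, and choose $x_2\in L_2^\circ$, $x_3\in L_3^\circ$, and a fourth vertex $d$ from $T'$. Contract a subpath of the theta from $d$ to a pole that avoids $x_1,x_2,x_3$. This gives $N_5$. ∎

## 6 Integrality for two scenarios

In this section, we show that only $N_1$ matters for two scenarios. The main step is that, in a simple 3-connected graph, every frame forces a cross.

**Lemma 7.** *If $G$ is simple and 3-connected and $(G,F)$ has a frame, then it has a cross.*

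*Proof.* Use the notation of Definition 4, with $w=u$ for type I. Let

$$K=L_2\cup L_3\cup Q_2\cup Q_3\cup uL_1w,\qquad Z=R\cup yL_1y'.$$

The cycle $Z$ has at least three vertices. By (P), there are three disjoint paths from $Z$ to $K$ that end at $w$, $v$, and a third vertex $z$. Let $G'$ arise from $G$ by deleting $V(K)\setminus\{w,v,z\}$. Then

$$\text{no two vertices meet all paths from }Z\text{ to }\{w,v,z\}\text{ in }G'.\tag{2}$$

*Step 1: symmetries.* For type II, we may assume $z\in L_2^\circ\cup Q_2^\circ\cup L_1[u,w)$. Let $q'$ be the end of $Q_2$ in $L_2^\circ$, and let $U=uL_1w$.

For type I, we may assume $z\in L_2^\circ\cup Q_2^\circ$. Let $q<q'$ be the ends of $Q_2$, and let $U=uL_2q$. We may further assume $q'\ne v$ and $z\notin U$. If $Q_2$ contains a pole, this holds once we name that pole $u$. Otherwise, $z$ misses one of $uL_2q$ and $q'L_2v$, and we exchange the poles if necessary.

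*Step 2: rerouting.* We claim that $G'$ contains

- a free $w$–$v$ path $L$ that avoids $z$,
- a tied $L$-path that avoids $z$, again called $R$, with ends $w<y<y'\le v$, and
- a path $J$ from $z$ to a vertex $x\in L(w,y')\cup R^\circ$ that meets $L\cup R$ only in $x$.

Keep the original $R$ for now. Consider the free $w$–$v$ paths $L$ in $G'-z$ that start with $wL_1y'$ and have $R$ as an $L$-path. Choose $L$ so that the component $W$ of $G'-V(L\cup R)$ containing $z$ is as large as possible. If $W$ has a neighbor in $L(w,y')\cup R^\circ$, the claim holds.

Otherwise, let $x$ be the first vertex of $y'Lv$ that equals $v$ or has a neighbor in $W$. By (2), applied to $\{w,x\}$, there is a path $Y$ from a vertex $s\in L(w,x)\cup R^\circ$ to a vertex $x'\in W\cup L(x,v]$ with no inner vertex in $L\cup R\cup W$. If $x'\in W$, then $Y$ is a single edge, contrary to our assumption or to the choice of $x$. Thus $x<x'$ on $L$, and $x$ has a neighbor in $W$.

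Let $Y_0=Y$ if $s\in L$, and $Y_0=yRs\cup Y$ if $s\in R^\circ$. This is an $L$-path that avoids $w$ and has $x$ strictly between its ends. If $Y_0$ is tied, take it as the new $R$, and the claim holds.

If $Y_0$ is free, replace the part of $L$ between its ends by $Y_0$. For $s\in L[y',x)$, this would add $x$ to $W$, contrary to the choice of $L$. In the remaining cases, take as the new $R$ the path

$$\begin{cases}sLy\cup R\cup y'Lx'&\text{if }s\in L(w,y],\\ R\cup y'Lx'&\text{if }s\in L(y,y'),\\ sRy'\cup y'Lx'&\text{if }s\in R^\circ,\end{cases}$$

where $L$ denotes the old path. The new $R$ avoids $w$ and has $x$ as an inner vertex. It is tied, in the last case because $yRs$ is free. A path $J$ through $W$ completes the claim.

*Step 3: finding the cross.* Replace $L_1$ by $uL_1w\cup L$ in $\Theta$. Extend $J$ by $xRy$ if $x\in R^\circ$, and by $zQ_2q'$ if $z\in Q_2^\circ$. The result is a $\Theta$-path $J^*$ from a vertex $x^*\in L(w,y')$ to a vertex $z^*\in L_2^\circ\cup L_1[u,w)$. It is disjoint from $Q_3$.

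Let $z^*\in L_2^\circ$. If $J^*$ is tied, apply Lemma 4 to $J^*$ and $Q_3$. If $J^*$ is free, contract the four disjoint connected free subgraphs

$$U,\qquad x^*Ly\cup(J^*\cap R),\qquad z^*L_2q'\cup(J^*\cap Q_2),\qquad y'Lv.$$

Parts of $L$, $J$, $L_2$, and $L_3$ join them, in this order, to a free cycle. The rest of $R$ joins the first vertex after $U$ on this cycle to the last one, and the rest of $Q_2$ joins $U$ to the vertex opposite it. These two paths are disjoint and still tied, so they form a cross.

Let $z^*\in L_1[u,w)$, so the frame is of type II. If $J^*$ is tied, it forms a cross with $Q_2$ on $L_1\cup L_2$. If $J^*$ is free, replace $z^*L_1x^*$ by $J^*$. The new theta avoids $w$, so $Q_2\cup Q_3$ is a tied path from $L_2^\circ$ to $L_3^\circ$ with no inner vertex on it. Take $xRy'$ if $x\in R^\circ$, take $R$ if $x\in L(w,y]$, and take $xLy\cup R$ if $x\in L(y,y')$. This is a second tied path of the new theta. It is disjoint from the first and has an end in the interior of the new branch. Lemma 4 gives a cross. ∎

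For the proof of the theorem, we need a result of Gallai [7]. In a graph $O$ with $S\subseteq V(O)$, the maximum number of disjoint paths with two distinct ends in $S$ equals

$$\min_{X\subseteq V(O)}\ |X|+\sum_D\big\lfloor|V(D)\cap S|/2\big\rfloor,$$

where $D$ ranges over the components of $O-X$.

**Theorem 3.** *A pair $(G,F)$ is 2-integral if and only if it has no cross.*

*Proof.* Necessity is Example 1. For sufficiency, take a counterexample with the fewest edges and no isolated vertices. Let $E_1,E_2$ violate Lemma 1(c). By Theorem 1, some free block $B$ has a set of attachments that is not flat, and hence has at least four attachments. By minimality, $G$ is 2-connected.

First, we show that $G$ is simple and 3-connected. Otherwise, its edges split into sets $A_1,A_2$, each of size at least two, that share exactly two vertices $u,v$. For each $\lambda$, either both sets $E_\lambda\cap A_i$ are even, or both have exactly $u,v$ as vertices of odd degree. In the latter case, call $\lambda$ *odd*.

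If no scenario is odd, we orient the two sides separately by minimality. Otherwise, add a new edge $e_i=uv$ to $A_i$, and add it to $E_\lambda\cap A_i$ for odd $\lambda$. We need orientations of both sides in which $e_1$ and $e_2$ are opposite in every odd scenario. In each use of minimality below, $e_i$ stands for a free or tied path of the other side, so the smaller pair has no cross.

- *Exactly one scenario is odd.* The set $E_1\triangle E_2$ contains a free $u$–$v$ path on each side. Declare $e_1,e_2$ free and orient both sides by minimality. Reverse both orientations of one side if necessary.
- *Both scenarios are odd, and both sides contain a fixed edge.* By 2-connectivity, each side contains a tied $u$–$v$ path. Declare $e_1,e_2$ fixed and proceed in the same way.
- *Both scenarios are odd, and one side, say $A_2$, is free.* Declare $e_1$ free and orient the first side by minimality. The second side can be oriented independently in each scenario.

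In all cases, we obtain the orientations of Lemma 1(c), a contradiction. So $G$ is simple and 3-connected. By Lemmas 6 and 7, there are no two disjoint $B$-paths.

Second, apply Gallai's theorem to $O=G-E(B)$ and $S=V(B)$. The minimum equals one. It is not attained by $X=\emptyset$, since $B$ has at least four attachments. So there is a vertex $w$ such that each component of $O-w$ has at most one vertex of $B$. By 3-connectivity, no such component has a vertex outside $B$. Hence every edge of $O$, and in particular every fixed edge, is incident with $w$.

Finally, delete the row of $w$ in both scenarios from $M$. These rows are redundant in a feasible system. Negate the remaining rows of the second scenario. Every column now has at most one entry $+1$, at most one entry $-1$, and zeros otherwise. The matrix is totally unimodular, so $(G,F)$ is 2-integral, a contradiction. ∎

## 7 Special cases & algorithms

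In this section, we apply the characterizations to familiar graph classes and to optimization.

**Corollary 1.**

- (a) *$(G,F)$ is 2-integral for every $F$ if and only if $G$ has no $K_4$ minor. This includes all SP digraphs.*
- (b) *If $G$ is outerplanar, for example a pearl digraph, then $(G,F)$ is $k$-integral for all $F$ and $k$.*
- (c) *If $G$ has a plane drawing with all fixed edges in one face of $G-F$, then $(G,F)$ is $k$-integral for all $k$.*

*Proof.* A cross is a subdivision of $K_4$. Conversely, a $K_4$ minor yields a subdivision of $K_4$, which becomes a cross when two suitable edges are fixed. This proves (a). Each $N_i$ contains $K_4$ or $K_{2,3}$, which proves (b).

In (c), all tied $C$-paths of a free cycle $C$ lie on the same side of $C$, so there is no cross. The attachments of a 2-connected free block lie on the boundary cycle of one of its faces, so they are flat. ∎

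The pair $N_3$ can be oriented as an SP digraph, so (a) does not extend to three scenarios. Part (a) also shows that the two-scenario hardness on SP digraphs in [2, 3] is caused by the objective alone. For instance, the half-integral optimum in [3, Example 1] is the midpoint of two integral robust flows.

For well-connected graphs, (c) is the only nontrivial case.

**Corollary 2.** *Let $G$ be simple and 4-connected, and let $k\ge3$. Then $(G,F)$ is $k$-integral if and only if every free block has at most three attachments, or $G$ has a drawing as in Corollary 1(c).*

*Proof.* The cycle of a cross lies in a free block with at least four attachments, so both conditions imply flatness.

For the converse, we use the two paths theorem [15]. Let $T$ be a cyclically ordered vertex set of a graph, such that deleting at most three vertices never leaves a component disjoint from $T$. Then either there are two disjoint paths with alternating ends in $T$ and no inner vertex in $T$, or the graph can be drawn in a disc with $T$ on the boundary in the given order.

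Let $(G,F)$ be flat, and let a free block $B$ have at least four attachments. The theorem applies to $B$ and to the graph formed by all other edges. So $G$ has a plane drawing in which all other edges lie in one face of $B$. The embedding of $G$ is unique, so this holds for all such blocks simultaneously. By 4-connectivity, every other free block is an edge or a facial triangle. Hence no free cycle separates two fixed edges, and all fixed edges lie in one face of $G-F$. ∎

We now add arc costs $c\ge0$ and, optionally, integral capacities. Let $\mathrm{LP}$ be the minimum of $\max_\lambda c(f^\lambda)$ over the fractional robust flows.

**Corollary 3.** *Whether a pair is $k$-integral can be decided in polynomial time. On $k$-integral pairs, with $k$ part of the input and all numbers in binary, the following can be done in polynomial time.*

- (a) *Decide whether an integral robust flow exists.*
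- (b) *Find an integral robust flow of minimum expected cost for given scenario probabilities.*
- (c) *Find an integral robust flow with $\max_\lambda c(f^\lambda)\le\min\{k\cdot\mathrm{LP},\ \mathrm{LP}+\sum_{a\in A}c(a)\}$.*

*Proof.* By Appendix A, $k$-integrality is equivalent to total unimodularity of an explicit matrix. This can be tested in polynomial time [16, Chapter 20]. Parts (a) and (b) follow by linear programming.

For (c), let $\boldsymbol f^*$ attain $\mathrm{LP}$. Minimize $\sum_\lambda c(f^\lambda)$ over the robust flows with $\lfloor\boldsymbol f^*\rfloor\le\boldsymbol f\le\lceil\boldsymbol f^*\rceil$. An optimal vertex is integral by Lemma 1(b). Its total cost is at most $k\cdot\mathrm{LP}$, and no variable exceeds its value in $\boldsymbol f^*$ by more than one. ∎

Unless $\mathcal P=\mathcal{NP}$, part (c) cannot be improved to an exact algorithm, by [3, Theorem 2] and Corollary 1(a).

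## 8 Conclusion

We characterized the networks for which the Integral Flow Theorem survives consistent flow constraints. One scenario has no obstruction. Two scenarios have a single one, the cross. Three scenarios have five excluded minors, and further scenarios add none.

Two questions remain open. One is the corresponding characterization for scenario trees with more than two stages. The other is the extension from incidence matrices to arbitrary totally unimodular matrices.

## Appendix A

Extend a maximal forest of $G-F$ to a maximal forest of $G$. The columns of $M$ that belong to its arcs are independent. Every other column is a $\{0,\pm1\}$-combination of them. For a free arc, use its fundamental cycle, which is free, in one scenario. For a fixed arc, use its fundamental cycle in all scenarios.

In this basis, $M$ therefore has the form $[I\mid D]$ with a $\{0,\pm1\}$-matrix $D$. Flows on a forest with integral balances are integral. So this basis generates the lattice $\Gamma$ of all integral vectors in the column space of $M$.

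A *circuit* is a nonzero vector of $\ker M$ with minimal support and coprime integer entries. Consider the statement

- (d) every circuit has entries in $\{0,\pm1\}$.

Statement (d) holds exactly if every column basis generates $\Gamma$, that is, exactly if $D$ is totally unimodular.

*Proof of Lemma 1.* We show that (a), (b), and (c) are all equivalent to (d).

(d)⇒(a), (b). At a vertex, the variables outside some basis are at their integral bounds. This basis generates $\Gamma$, so the other variables are integral too.

(a)⇒(d). Let $g$ be a circuit with $g_i\ge2$. Let $h$ be $-1$ at $i$, a large integer on the rest of the support of $g$, and zero elsewhere. Then $h+g/g_i$ is non-negative and fractional, and its support is independent. It is thus a fractional vertex for $\boldsymbol b=Mh$.

(b)⇒(c). Let $g^1$ be the $\{0,\pm1\}$-circulation of an Eulerian orientation of $E_1$. Obtain $g^\lambda$ by adding such a circulation on the free even set $E_1\triangle E_\lambda$. This gives an integral $g\in\ker M$ that is odd exactly on the sets $E_\lambda$. By (b), there is an integral $h\in\ker M$ with $\lfloor g/2\rfloor\le h\le\lceil g/2\rceil$. The vector $g-2h$ describes the required orientations.

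(c)⇒(d). The odd entries of a circuit $g$ define even sets, not all empty, with the same fixed edges. By (c), there is a nonzero $\{0,\pm1\}$-vector in $\ker M$ whose support is contained in that of $g$. By minimality, it equals $\pm g$. ∎

*Proof of Lemma 2.* The matrix $D$ is not totally unimodular. A $\{0,\pm1\}$-matrix with this property has a square submatrix of determinant $\pm2$ [16, Theorem 19.3]. Hence some column basis generates a sublattice $\Gamma'$ of index two in $\Gamma$.

The lattice $\Gamma$ is a direct summand of $\mathbb Z^{V\times[k]}$. So there is a $\{0,1\}$-vector $p=(p^1,\dots,p^k)$ such that, for $\gamma\in\Gamma$, the product $p\cdot\gamma$ is even exactly if $\gamma\in\Gamma'$.

Choose $\gamma\in\Gamma\setminus\Gamma'$. After reducing it modulo $\Gamma'$, the vector $2\gamma$ is a sum of distinct columns of this basis. These columns define even sets $E_1,\dots,E_k$ with the same fixed arcs. The product of $p$ with each of them is even. For a free arc, the product lies in $\{0,\pm1\}$ and is therefore zero. For a fixed arc $(v,w)$, it equals $\pi(v)-\pi(w)$. The products sum to $2p\cdot\gamma\equiv2\pmod 4$. ∎

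## Appendix B

*Proof of Lemma 5.* We first find the required theta or a cycle through $T$.

Let a cycle $C$ contain $S\subseteq T$ with $|S|\ge2$, and let $s\in T$ lie outside $C$. By 2-connectivity, some $C$-path passes through $s$. Its ends divide $C$ into two paths. If both have an inner vertex in $S$, we obtain a theta containing $S\cup\{s\}$ with a vertex of this set in the interior of each branch. Otherwise, we obtain a cycle through $S\cup\{s\}$ that keeps the cyclic order of $S$.

If $|T|\ge5$, apply this observation to a cycle that certifies the flatness of $T\setminus\{t\}$.

If $|T|=4$, start with a cycle through two vertices of $T$ and add the others in turn. The only case left is a theta with $x_i\in T\cap L_i^\circ$ for $i\in[3]$ that misses the fourth vertex $d$. Take two paths from $d$ to the theta that share only $d$. If one of them ends outside $\{x_1,x_2,x_3\}$, contract it, and we are done. If they end at $x_1$ and $x_2$, say, they form a cycle through $T$ together with $x_2L_2u$, $L_3$, and $vL_1x_1$.

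So let $C$ be a cycle through $T$. As $T$ is not flat, there are disjoint paths $P,Q$ whose ends lie in $T$ and alternate on $C$. Pass to a $T$-rooted minor with the fewest edges, and no isolated vertices, that still contains such $C,P,Q$ with the same cyclic order of $T$.

This minor is simple and equals $C\cup P\cup Q$. All its vertices lie on $C$, since otherwise an edge of $P\cup Q$ could be contracted. An edge of $C$ with an end outside $T$ is not in $P\cup Q$, since otherwise it could be contracted. It cannot be deleted either, and so

$$\text{it lies on every cycle that passes through }T\text{ in the given order.}\tag{3}$$

Call the subpaths of $C$ between consecutive vertices of $T$ *gaps*. By (3) and simplicity, no chord of $C$ has both ends in one gap. Some two chords cross, since otherwise the graph could be drawn in a disc bounded by $C$, and $P,Q$ would meet.

The four ends of two crossing chords do not lie in two consecutive gaps. Otherwise, they appear in the order $r_1<r_2<s<r_3<r_4$, where $s\in T$ and the chords are $r_1r_3$ and $r_2r_4$. Replacing $r_1Cr_2$ and $r_3Cr_4$ by the chords keeps the order of $T$ and contradicts (3).

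Let each of the four ends choose a vertex of $T$: itself if it lies in $T$, and an end of its gap otherwise. Hall's condition for distinct choices can fail only if three ends lie in one gap or all four lie in two consecutive gaps. We have excluded both. Take distinct choices, in the natural order if two ends lie inside the same gap. The subpaths of $C$ from the ends to their choices are disjoint. Contract them, and then contract the other vertices outside $T$ along $C$.

We obtain a cycle with vertex set $T$ and two crossing chords. For $|T|=4$, this is $K_4$.

For $|T|\ge5$, the flatness of $T\setminus\{t\}$ forces one chord to be $tx$ for some $x$. Let $s,s'$ be the neighbors of $t$ on the cycle. If the other chord avoided $s$, it would contradict this flatness together with the path $stx$. The same holds for $s'$, so the other chord is $ss'$. It closes a cycle on $T\setminus\{t\}$ of length at least four. Two of the neighbors $s,s',x$ of $t$ are not consecutive on this cycle. The cycle and the path through $t$ between these two neighbors form the required theta. ∎
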